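\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[a4paper,total={160mm,240mm}]{geometry}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\providecommand{\keywords}[1]{\textbf{Keywords.} #1}
\providecommand{\MSC}[1]{\textbf{MSC 2020.} #1}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\PG}{\mathrm{PG}}

\begin{document}

\title{An asymptotically sharp generalized Griesmer bound\\ in fixed codimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a prime power $q$ and the codimension $k-r\geq1$, and let $k$ tend to infinity. For all but $o(q^k)$ values of $d$, we determine the exact minimum length of a $k$-dimensional linear code over $\F_q$ whose $r$-th generalized Hamming weight is at least $d$. The answer is the maximum of $k-r$ explicit expressions, the first of which is the generalized Griesmer bound. In geometric terms, we find, for all fixed $q$, $s$, and $w$, the limiting density of the largest multisets in $\PG(k-1,q)$ with at most $w$ points in every subspace of vector dimension $s$. When this density is positive, every asymptotically optimal sequence has a subsequence that is close to cones over one fixed multiset. For large $k$, in the range where the bound forces a projective code, we also reduce the existence of generalized Griesmer codes exactly to the classical packing problem. The proofs use the density Hales--Jewett theorem and Fourier analysis.
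\end{abstract}

\noindent\keywords{generalized Hamming weight; generalized Griesmer bound; optimal linear code; projective multiset; density Hales--Jewett theorem; stability}

\medskip
\noindent\MSC{94B65; 94B05; 51E20; 05D10}

\section{Introduction}\label{sec:introduction}

All codes in this paper are linear over the field $\F_q$ of order $q$, and an $[n,k]_q$ code has length $n$ and dimension $k$. We write $v_j=(q^j-1)/(q-1)$. Dimensions of subspaces are always vector space dimensions.

By the bound of Griesmer \cite{Griesmer1960} and of Solomon and Stiffler \cite{SolomonStiffler1965}, an $[n,k]_q$ code of minimum distance $d$ satisfies $n\geq g_q(k,d)=\sum_{i=0}^{k-1}\lceil d/q^i\rceil$. The $r$-th generalized Hamming weight $d_r$ of a code, as defined by Wei \cite{Wei1991}, is the least support size of an $r$-dimensional subcode. Let $n_q^{(r)}(k,d)$ be the least length of a $k$-dimensional code with $d_r\geq d$. Since $d_r\geq r$ always holds, we only consider $d\geq r$. The generalized Griesmer bound, due to Helleseth, Kl{\o}ve, and Ytrehus \cite[Theorem~5]{HKY1992} and Helleseth, Kl{\o}ve, Levenshtein, and Ytrehus \cite[Theorem~1]{HKLY1995}, reads
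\begin{equation}\label{eq:griesmer}
n_q^{(r)}(k,d)\geq g_q^{(r)}(k,d)=d+\sum_{i=1}^{k-r}\left\lceil\frac{d}{q^iv_r}\right\rceil.
\end{equation}
Deng \cite{Deng2026} gave a unified account of its proofs and analyzed the case of equality. In particular, equality at level $r$ implies equality at all higher levels \cite[Corollary~3.4]{Deng2026}. Thus, \eqref{eq:griesmer} is easiest to attain when the codimension $s=k-r$ is small, and an obstruction found there applies to every lower level, including the ordinary Griesmer bound.

Codes attaining \eqref{eq:griesmer} were constructed by Pan, Chen, Liu, and Liu \cite{PCLL2024}, among others. Kurz, Landjev, and Rousseva \cite[Theorem~4]{KLR2026} showed that the Solomon--Stiffler construction attains \eqref{eq:griesmer} when $d$ is large in terms of $k$. For the remaining values of $d$, they studied the equivalent problem of finding the largest size $m_q(k,s,w)$ of a multiset in $\PG(k-1,q)$ with at most $w$ points in each $s$-dimensional subspace. They solved it for $q=2$, $k\leq7$ and for $q=3$, $k\leq5$. They also treated some families in every dimension, such as $q=2$, $s\in\{2,3\}$, $w\geq2^{s-1}$ \cite[Propositions~3 and 5]{KLR2026}. In these families the answer is given by \eqref{eq:griesmer}.

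For fixed $s$ and $w$, this is a problem of Tur\'an type. Its analogue for multigraphs was studied by F\"uredi and K\"undgen \cite{FurediKundgen2002}, who found the asymptotic answer for almost all parameters. For sets of points, that is, for projective codes, the asymptotic answer follows from the geometric Erd\H{o}s--Stone theorem of Geelen and Nelson \cite{GeelenNelson2015}, which extends the theorem of Bose and Burton \cite{BoseBurton1966}. For sets over $\F_2$, Liu, Luo, Nelson, and Nomoto \cite[Theorems~1.3 and 4.2]{LLNN} proved stability and an exact reduction to a sparse problem. These results on sets do not cover codes with repeated coordinates, for which points of different multiplicities compete and the extremal configuration need not be unique.

Our aim is to determine $n_q^{(r)}(k,d)$ for every field and every fixed codimension. The main result, Theorem~\ref{thm:length}, states that if $q$ and $k-r\geq1$ are fixed and $k\to\infty$, then
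\begin{equation}\label{eq:main}
n_q^{(r)}(k,d)=d+\max_{0\leq h<k-r}\ q^h\sum_{i=h+1}^{k-r}\left\lceil\frac{d}{q^iv_r}\right\rceil
\end{equation}
for all but $o(q^k)$ values of $d$. The term $h=0$ gives \eqref{eq:griesmer}. Whenever $(s-1)(q-1)\geq2$, the number of $d$ for which another term is larger has order $q^k$. The geometric form of the result, Theorem~\ref{thm:density}, has no exceptional parameters: for all fixed $q$, $s$, and $w$,
\[
\lim_{k\to\infty}\frac{m_q(k,s,w)}{v_k}=\frac1{q^{s-1}}\max\left\{D\in\mathbb{Z}_{\geq0}: g_q(s,D)\leq\min\left\{w,\frac{qD}{q-1}\right\}\right\}.
\]
The bound \eqref{eq:griesmer} accounts only for the condition $g_q(s,D)\leq w$. The idea of applying the density Hales--Jewett theorem to such questions comes from \cite{GeelenNelson2015}. We apply it to the set of tuples of vectors that span a heavy subspace, which handles all multiplicities at once.

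We then study the cases of equality. If the limit above is positive, every asymptotically optimal sequence has a subsequence that agrees, outside $o(q^k)$ points, with cones over a fixed multiset. These cones are highly divisible and lie within a constant of the ordinary Griesmer bound (Theorem~\ref{thm:stability}). This is an approximate converse to the propagation of equality. For $d\leq q^sv_r$ and large $k$, we give an exact criterion for equality in \eqref{eq:griesmer} (Theorem~\ref{thm:criterion}), in the spirit of Helleseth's characterization of binary Griesmer codes with $d\leq2^{k-1}$ \cite{Helleseth1981}. The criterion shows that exceptions to \eqref{eq:main} do occur, and that listing them all would solve the cap problem in large dimensions. Our arguments give no useful estimate of how large $k$ must be in terms of $q$ and $s$.

The sections are arranged as follows. Section~\ref{sec:preliminaries} sets up the notation and the arithmetic of \eqref{eq:main}. Section~\ref{sec:construction} contains the construction, and Section~\ref{sec:density} proves the matching bound. In Section~\ref{sec:fourier}, we describe the nearly optimal codes and draw a consequence for the ordinary Griesmer bound. In Section~\ref{sec:projective}, we prove the exact criterion and address a question of Deng on divisibility.

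\section{Preliminaries and notation}\label{sec:preliminaries}

Let $k=r+s$ with $r,s\geq1$, let $V=\F_q^k$, and let $\cP$ be the point set of $\PG(k-1,q)$. A \textit{$j$-space} is a $j$-dimensional subspace of $V$, which we also regard as a set of $v_j$ points. Note that $v_k=v_s+q^sv_r=v_r+q^rv_s$.

For a multiset $\M:\cP\to\mathbb{Z}_{\geq0}$, the sum of the multiplicities over $S\subseteq\cP$ is denoted by $\M(S)$, and $|\M|=\M(\cP)$. Let $w_s(\M)$ be the largest value of $\M(S)$ over all $s$-spaces $S$. For an integer $w\geq0$, we thus have
\[
m_q(k,s,w)=\max\{|\M|:w_s(\M)\leq w\}.
\]
A code has \textit{full length} if none of its coordinates vanishes identically. The columns of a generator matrix of a full-length $[n,k]_q$ code form a spanning multiset $\M$ of size $n$, every spanning multiset arises in this way, and
\[
d_r=n-w_s(\M);
\]
see \cite[Theorem~2.1]{TsfasmanVladut1995}. The code is \textit{projective} if $\M$ is a set. It is an \textit{$r$-th generalized Griesmer code} if $n=g_q^{(r)}(k,d_r)$, and a \textit{Griesmer code} if this holds with $r=1$. Since $g_q^{(r)}(k,d)$ increases strictly with $d$, a code of length $g_q^{(r)}(k,d)$ with $d_r\geq d$ has $d_r=d$. A code is \textit{$\Delta$-divisible} if all its weights are multiples of $\Delta$.

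For a real number $\rho\geq0$, define
\[
G_j(\rho)=\sum_{i=0}^{j-1}\lceil q^i\rho\rceil,\qquad
G_j^+(\rho)=\sum_{i=0}^{j-1}\bigl(\lfloor q^i\rho\rfloor+1\bigr),\qquad
\Phi_s(\rho)=\max_{1\leq j\leq s}q^{s-j}G_j(\rho),
\]
with $G_0=0$. If $\rho=d/(q^sv_r)$, then the right-hand sides of \eqref{eq:griesmer} and \eqref{eq:main} are $d+G_s(\rho)$ and $d+\Phi_s(\rho)$, respectively. The functions $G_s$ and $\Phi_s$ are nondecreasing and depend only on $D=\lceil q^{s-1}\rho\rceil$, and $G_s(\rho)=g_q(s,D)$. Hence,
\[
\rho_s(w)=\max\{\rho\geq0:\Phi_s(\rho)\leq w\}
\]
exists and is an integer multiple of $q^{1-s}$. We have $G_j(\rho')\geq G_j^+(\rho)$ for all $\rho'>\rho$, with equality when $\rho'$ is close to $\rho$. Therefore,
\begin{equation}\label{eq:characterization}
\rho=\rho_s(w)\quad\Longleftrightarrow\quad \Phi_s(\rho)\leq w<\max_{1\leq j\leq s}q^{s-j}G_j^+(\rho).
\end{equation}

With $q$ and $s$ understood, we call an integer $D\geq0$ \textit{admissible} if $(q-1)g_q(s,D)\leq qD$. The following lemma collects the arithmetic that we need.

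\begin{lemma}\label{lem:arithmetic}
Let $\rho\geq0$, and put $a_j=G_j(\rho)-qG_{j-1}(\rho)$ for $j\geq1$.
\begin{enumerate}
\item The sequence $(a_j)$ is nonincreasing, $a_1=\lceil\rho\rceil$, and $a_j=q\lceil q^{j-1}\rho\rceil-(q-1)G_j(\rho)$.
\item We have $G_j(\rho)=\sum_{i=1}^ja_iq^{j-i}$ and $\Phi_s(\rho)=\sum_{i=1}^s\max\{a_i,0\}\,q^{s-i}$.
\item Write $D=\lceil q^{s-1}\rho\rceil=\sigma q^{s-1}-\sum_{i=0}^{s-2}\varepsilon_iq^i$ with integers $\sigma$ and $0\leq\varepsilon_i\leq q-1$. Then
\[
D\text{ is admissible}\iff a_s\geq0\iff\Phi_s(\rho)=G_s(\rho)\iff\sum_{i=0}^{s-2}\varepsilon_i\leq\sigma.
\]
In particular, only finitely many $D$ are not admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
The relation $G_j(\rho)-G_{j-1}(\rho)=\lceil q^{j-1}\rho\rceil$ gives the formula for $a_j$ and also
\[
a_j-a_{j+1}=q\lceil q^{j-1}\rho\rceil-\lceil q^j\rho\rceil\in\{0,\ldots,q-1\}.
\]
This proves the first part. The formula for $G_j$ follows by induction. It shows that the numbers $q^{s-j}G_j(\rho)$ are the partial sums of $\sum_{i=1}^s a_iq^{s-i}$. As $a_1\geq0$ and $(a_i)$ is nonincreasing, the largest partial sum consists of the nonnegative terms. This proves the second part, and the first two equivalences follow. Finally, the displayed relation telescopes to $D=a_1q^{s-1}-\sum_{j=1}^{s-1}(a_j-a_{j+1})q^{s-1-j}$. Hence, $\sigma=a_1$ and $\sum_i\varepsilon_i=a_1-a_s$.
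\end{proof}

\section{The flag construction}\label{sec:construction}

We start with a multiset of Solomon--Stiffler type \cite{SolomonStiffler1965}; compare \cite[Theorem~3]{KLR2026}. It assigns the multiplicities $a_1,\ldots,a_s$ to the successive layers of a flag, except that negative values are replaced by zero.

\begin{proposition}\label{prop:flag}
Let $\rho>0$ and $D=\lceil q^{s-1}\rho\rceil$. There is a multiset $\M$ containing all points outside some hyperplane such that
\[
w_s(\M)\leq\Phi_s(\rho),\qquad |\M|\geq\Phi_s(\rho)+qDv_r.
\]
If $D$ is not admissible, then $|\M|\geq\Phi_s(\rho)+(qD+1)v_r$.
\end{proposition}

\begin{proof}
Put $b_i=\max\{a_i,0\}$. Choose subspaces $V_1\supset\cdots\supset V_{s-1}$, where $V_i$ has codimension $i$, and let
\[
\M=b_s\mathbf{1}_{\cP}+\sum_{i=1}^{s-1}(b_i-b_{i+1})\mathbf{1}_{\cP\setminus V_i}.
\]
The coefficients are nonnegative. The points outside $V_1$, or all points if $s=1$, have multiplicity $b_1\geq1$. An $s$-space has at most $v_s-v_{s-i}=q^{s-1}+\cdots+q^{s-i}$ points outside $V_i$. Hence,
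\[
w_s(\M)\leq b_sv_s+\sum_{i=1}^{s-1}(b_i-b_{i+1})(v_s-v_{s-i})=\sum_{i=1}^sb_iq^{s-i}=\Phi_s(\rho).
\]
Since $|\cP\setminus V_i|=q^r(v_s-v_{s-i})$ and $|\cP|=q^rv_s+v_r$, we obtain
\[
|\M|=q^r\Phi_s(\rho)+b_sv_r=\Phi_s(\rho)+\bigl((q-1)\Phi_s(\rho)+b_s\bigr)v_r.
\]
By Lemma~\ref{lem:arithmetic}, the integer $(q-1)\Phi_s(\rho)+b_s$ is at least $(q-1)G_s(\rho)+a_s=qD$, and it is larger if $D$ is not admissible.
\end{proof}

Deleting or adding points gives one half of each main formula, with no assumption on the size of $k$.

\begin{corollary}\label{cor:construction}
For all $d\geq r$ and $w\geq0$,
\[
n_q^{(r)}(k,d)\leq d+\Phi_s\left(\frac{d}{q^sv_r}\right),\qquad m_q(k,s,w)\geq w+q^sv_r\rho_s(w).
\]
\end{corollary}

\begin{proof}
Let $\rho=d/(q^sv_r)$ and $n=d+\Phi_s(\rho)$, so that $n\geq r+s=k$. The multiset in Proposition~\ref{prop:flag} is spanning and has at least $n$ points. A spanning submultiset of size $n$ defines a code with $d_r\geq n-\Phi_s(\rho)=d$. For the second inequality, take $\rho=\rho_s(w)$ and add $w-\Phi_s(\rho)$ arbitrary points to the multiset in Proposition~\ref{prop:flag}, or to the empty multiset if $\rho=0$.
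\end{proof}

\section{The density argument}\label{sec:density}

The matching bound is proved in two steps. A positive proportion of the $j$-spaces are as heavy as the Griesmer bound predicts, and such a family of $j$-spaces yields an $s$-space that is $q^{s-j}$ times as heavy.

We use the multidimensional density Hales--Jewett theorem of Furstenberg and Katznelson \cite{FurstenbergKatznelson1991}; see also \cite[Theorem~1.6]{Polymath2012}. Given a finite alphabet $\Sigma$, an integer $h$, and $\delta>0$, it states that for large $k$ every subset of $\Sigma^k$ of density at least $\delta$ contains an $h$-dimensional combinatorial subspace. This is the set of all words that are constant on each of $h$ given disjoint nonempty sets $I_1,\ldots,I_h$ of positions and have prescribed letters elsewhere.

\begin{lemma}\label{lem:dhj}
Fix $q$, $j\geq1$, $h\geq0$, and $\delta>0$. If $k$ is large, then every subset of $V^j$ of density at least $\delta$ contains a set $x+T^j$, where $x\in V^j$ and $T$ is an $h$-space.
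\end{lemma}

\begin{proof}
Read an element of $V^j$ as a word of length $k$ over $\Sigma=\F_q^j$. A combinatorial subspace is then a coset of $T^j$, where $T$ is spanned by the indicator vectors of $I_1,\ldots,I_h$.
\end{proof}

For a multiset $\M$, define $M:V\to\mathbb{Z}_{\geq0}$ by $M(0)=0$ and $M(y)=\M(\langle y\rangle)$ for $y\ne0$. For $x=(x_1,\ldots,x_j)\in V^j$ and $c\in\F_q^j$, write $cx=\sum_ic_ix_i$, and put
\[
\M[x]=\frac1{q-1}\sum_{c\in\F_q^j\setminus\{0\}}M(cx).
\]
This is an integer. If $x$ is linearly independent, it is the multiplicity of the $j$-space $\langle x\rangle$. For $y\in V$, we have
\begin{equation}\label{eq:increment}
\M[x,y]-\M[x]=\sum_{c\in\F_q^j}M(y+cx).
\end{equation}

We shall consider sequences of multisets with $q$ fixed and $k\to\infty$, and we suppress the index of the sequence. A sequence is \textit{regular of density $\rho$} if its multiplicities are uniformly bounded, $|\M|/v_k\to\rho$, and for each $j$ the distribution of $\M[x]$, with $x$ uniform in $V^j$, converges. In this case, the mean of $M$ over $V$ also tends to $\rho$. By a diagonal argument, every sequence with uniformly bounded multiplicities has a regular subsequence. For a regular sequence, let $W_j$ be the largest value of $\M[x]$ that has positive limiting probability, and put $W_0=0$. Passing to a subsequence does not change these numbers.

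The first step is an averaged version of the proof of the Griesmer bound by projection.

\begin{lemma}\label{lem:growth}
A regular sequence of density $\rho$ satisfies $W_{j+1}\geq W_j+\lceil q^j\rho\rceil$ for every $j\geq0$. In particular, $W_j\geq G_j(\rho)$.
\end{lemma}

\begin{proof}
Choose $(x,y)\in V^j\times V$ uniformly, and condition on the event $\M[x]=W_j$, whose probability has a positive limit. By \eqref{eq:increment}, the conditional mean of $\M[x,y]$ is $W_j+q^j\rho+o(1)$. This variable is bounded, and it exceeds $W_{j+1}$ with conditional probability $o(1)$. Thus, $W_{j+1}-W_j\geq q^j\rho$, and the left-hand side is an integer.
\end{proof}

The second step uses the fact that multiplicities are nonnegative.

\begin{lemma}\label{lem:blowup}
If a regular sequence satisfies $w_s(\M)\leq w$ for fixed $s$ and $w$, then $q^{s-j}W_j\leq w$ for $1\leq j\leq s$.
\end{lemma}

\begin{proof}
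A random element of $V^j$ is linearly dependent with probability $o(1)$. Hence, the independent tuples $x$ with $\M[x]=W_j$ have density bounded away from zero. By Lemma~\ref{lem:dhj}, for large $k$ they include a set $x+T^j$ with $\dim T=s-j$.

Let $c\ne0$. If $z$ is uniform in $T^j$, then $cz$ is uniform in $T$. In particular, if $cx$ were in $T$, some $z\in T^j$ would satisfy $c(x+z)=0$, contrary to the independence of $x+z$. Therefore, $S=\langle x\rangle\oplus T$ is an $s$-space. Averaging the equality $W_j=\M[x+z]$ over $z\in T^j$ gives
\[
W_j=\frac1{(q-1)q^{s-j}}\sum_{c\ne0}\sum_{y\in T}M(cx+y)=\frac{\M(S)-\M(T)}{q^{s-j}}\leq\frac{w}{q^{s-j}}.\qedhere
\]
\end{proof}

Together, the two lemmas show that the flag construction has the largest possible density.

\begin{theorem}\label{thm:density}
Fix $q$, $s\geq1$, and $w\geq0$. As $k\to\infty$,
\[
m_q(k,s,w)=\bigl(\rho_s(w)+o(1)\bigr)v_k.
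\]
Moreover, $q^{s-1}\rho_s(w)$ is the largest admissible integer $D$ with $g_q(s,D)\leq w$.
\end{theorem}

\begin{proof}
The lower bound is in Corollary~\ref{cor:construction}. If $w_s(\M)\leq w$, then all multiplicities are at most $w$. Hence, there is a regular sequence with $w_s(\M)\leq w$ whose density is $\rho=\limsup_k m_q(k,s,w)/v_k$. Lemmas~\ref{lem:growth} and~\ref{lem:blowup} give
\[
q^{s-j}G_j(\rho)\leq q^{s-j}W_j\leq w\qquad(1\leq j\leq s).
\]
Thus, $\Phi_s(\rho)\leq w$, that is, $\rho\leq\rho_s(w)$.

Put $D^*=q^{s-1}\rho_s(w)$, so that $g_q(s,D^*)\leq w$. An admissible $D$ with $g_q(s,D)\leq w$ satisfies $\Phi_s(D/q^{s-1})\leq w$ by Lemma~\ref{lem:arithmetic}, and so $D\leq D^*$. If $D^*$ were not admissible, then $D^*>0$, and Proposition~\ref{prop:flag} would give
\[
m_q(k,s,w)\geq(qD^*+1)v_r=\bigl(\rho_s(w)+q^{-s}+o(1)\bigr)v_k.
\]
This contradicts the first assertion.
\end{proof}

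In the range where \eqref{eq:griesmer} can fail, $n-d_r$ is a bounded integer. The asymptotic statement therefore gives exact lengths.

\begin{theorem}\label{thm:length}
Fix $q$, $s\geq1$, and $\varepsilon>0$, and let $k=r+s$ be sufficiently large. Let $d\geq r$, and put $D=\lceil d/(qv_r)\rceil$. Then
\[
n_q^{(r)}(k,d)=d+\max_{0\leq h<s}\ q^h\sum_{i=h+1}^{s}\left\lceil\frac{d}{q^iv_r}\right\rceil,
\]
except possibly when all of the following hold: $D$ is not admissible, $D-1$ is admissible, and $d\leq qv_r(D-1)+\varepsilon q^k$. In particular, for fixed $q$ and $s$, the formula holds for all but $o(q^k)$ values of $d$.
\end{theorem}

\begin{proof}
We may assume that $\varepsilon<q^{-s}$, so that $\varepsilon q^k<qv_r$. Put $\rho=d/(q^sv_r)$ and $w=n_q^{(r)}(k,d)-d$, and note that $D=\lceil q^{s-1}\rho\rceil$. By \eqref{eq:griesmer} and Corollary~\ref{cor:construction}, we have $G_s(\rho)\leq w\leq\Phi_s(\rho)$.

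Suppose that $w<\Phi_s(\rho)$. By Lemma~\ref{lem:arithmetic}, $D$ is not admissible. Hence, $D$ and $w$ lie in finite sets that depend only on $q$ and $s$. The integer $D^*=q^{s-1}\rho_s(w)$ is admissible, and $D^*\leq D-1$ because $\rho_s(w)<\rho$. A shortest code has full length, and its multiset satisfies $w_s(\M)\leq w$. For large $k$, Theorem~\ref{thm:density} now gives
\[
qv_r(D-1)<d\leq m_q(k,s,w)\leq qv_rD^*+\varepsilon q^k<qv_r(D^*+1).
\]
Thus, $D^*=D-1$, and all three conditions hold. The last assertion follows because $\varepsilon$ is arbitrary and only finitely many $D$ are not admissible.
\end{proof}

As a consequence, we obtain the exact threshold in \cite[Theorem~4]{KLR2026} for large $k$. If $(s-1)(q-1)\leq1$, then every $D$ is admissible and \eqref{eq:griesmer} is attained for all $d\geq r$.

\begin{corollary}\label{cor:threshold}
Fix $q$ and $s$ with $(s-1)(q-1)\geq2$. If $k=r+s$ is sufficiently large, then the largest $d$ for which \eqref{eq:griesmer} is strict is
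\[
qv_r\Bigl(\bigl((s-1)(q-1)-2\bigr)q^{s-1}+1\Bigr).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:length} with $\varepsilon<q^{-s}$. Equality holds in \eqref{eq:griesmer} whenever $D$ is admissible, and it fails at $d=qv_rD$ whenever $D$ is not. By Lemma~\ref{lem:arithmetic}, the largest $D$ that is not admissible has $\sigma=(s-1)(q-1)-1$ and $\varepsilon_i=q-1$ for all $i$. Hence, it equals $(\sigma-1)q^{s-1}+1$.
\end{proof}

\begin{remark}
Let $q=2$ and $s=4$. The integers that are not admissible are $D=1,2,3,5,9$. For these, \eqref{eq:griesmer} gives $n-d\geq4,5,7,11,19$, whereas \eqref{eq:main} gives $n-d=8,8,8,12,20$. For example, the value $m_2(6,4,19)=73$ meets the upper bound derived from \eqref{eq:griesmer} \cite[Proposition~6]{KLR2026}. As $k\to\infty$, that bound is asymptotic to $\frac98\cdot2^k$, but $m_2(k,4,19)$ is asymptotic to $2^k$.
\end{remark}

\section{The Fourier argument and near-equality cases}\label{sec:fourier}

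We now describe the multisets that attain Theorem~\ref{thm:density} asymptotically. Fix a nontrivial additive character $\psi$ of $\F_q$, and put $\widehat M(\xi)=\E_{y\in V}M(y)\psi(-\xi\cdot y)$ for $\xi\in V$. Since $M$ is invariant under nonzero scalars, $\widehat M$ is real and has the same invariance. The mean of $M$ over a subspace $U$ is $\sum_{\xi\in U^\perp}\widehat M(\xi)$.

\subsection{Asymptotically optimal multisets}

In the next two lemmas, $s$ and $w$ are fixed, and we consider a regular sequence of density $\rho=\rho_s(w)$ with $w_s(\M)\leq w$. By \eqref{eq:characterization} and Lemma~\ref{lem:blowup}, there is an index $1\leq j\leq s$ with
\begin{equation}\label{eq:tight}
W_j<G_j^+(\rho).
\end{equation}
The first consequence of \eqref{eq:tight} is that no hyperplane is noticeably denser than the whole space.

\begin{lemma}\label{lem:sign}
We have $\max_{\xi\ne0}\widehat M(\xi)\leq o(1)$.
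\end{lemma}

\begin{proof}
The mean of $M$ over the hyperplane $H=\xi^\perp$ is $\widehat M(0)+(q-1)\widehat M(\xi)$. If the assertion fails, then along a subsequence there are hyperplanes $H$ such that the restrictions of $\M$ to $H$ form a regular sequence of density $\rho'>\rho$. By Lemma~\ref{lem:growth}, the proportion of $x\in H^j$ with
\[
\M[x]\geq G_j(\rho')\geq G_j^+(\rho)>W_j
\]
is bounded away from zero. Since $H^j$ has density $q^{-j}$ in $V^j$, this contradicts the definition of $W_j$.
\end{proof}

The second consequence is that the small Fourier coefficients carry little mass.

\begin{lemma}\label{lem:tail}
There is a constant $A$, depending on the sequence, such that for every fixed $\theta>0$,
\[
\sum_{\xi\ne0,\ |\widehat M(\xi)|\leq\theta}\widehat M(\xi)^2\leq A\theta+o(1).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:tight}, some $0\leq i<j$ satisfies $W_{i+1}-W_i\leq\lfloor q^i\rho\rfloor$. Choose $(x,y)\in V^i\times V$ uniformly. Let $E$ be the event $\M[x]=W_i$, and let $\beta>0$ be the limit of its probability. Put $Y=\M[x,y]-\M[x]$. Conditional on $E$, the bounded variable $Y$ has mean $q^i\rho+o(1)$ and is at most $q^i\rho$ with probability $1-o(1)$. Hence, the conditional mean of $|Y-q^i\rho|$ is $o(1)$, and so is the conditional variance of $Y$. By \eqref{eq:increment},
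\[
Y=q^i\sum_{\xi\in\langle x\rangle^\perp}\widehat M(\xi)\psi(\xi\cdot y).
\]
Parseval's identity in the variable $y$ therefore gives
\begin{equation}\label{eq:variance}
\E\Biggl[\mathbf{1}_E\sum_{0\ne\xi\in\langle x\rangle^\perp}\widehat M(\xi)^2\Biggr]=o(1).
\end{equation}

Let $\tau$ be the sum in the statement, and let $Z=Z(x)$ be the part of this sum with $\xi\in\langle x\rangle^\perp$. Then $\tau\leq w^2$ and $\E Z=q^{-i}\tau$, while $\E[\mathbf{1}_EZ]=o(1)$ by \eqref{eq:variance}. For nonzero $\xi$ and $\xi'$, the events $\xi\in\langle x\rangle^\perp$ and $\xi'\in\langle x\rangle^\perp$ are independent unless $\xi$ and $\xi'$ are proportional. Thus, $\operatorname{Var}Z\leq(q-1)\theta^2\tau$. By the Cauchy--Schwarz inequality,
\[
\beta q^{-i}\tau+o(1)=\E\bigl[\mathbf{1}_E(\E Z-Z)\bigr]\leq\sqrt{\operatorname{Var}Z}\leq qw\theta.
\]
We may take $A=q^{i+1}w/\beta$.
\end{proof}

Let $f:\F_q^h\to\mathbb{Z}_{\geq0}$ be invariant under nonzero scalars. Thus, $f$ consists of a multiset in $\PG(h-1,q)$ together with a value $f(0)$. A \textit{cone over $f$} is a multiset of the form $\langle y\rangle\mapsto f(\pi y)$, where $\pi:V\to\F_q^h$ is linear and surjective. The points of the vertex $\ker\pi$ have multiplicity $f(0)$.

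\begin{theorem}\label{thm:stability}
Fix $q$, $s$, and $w$ with $\rho=\rho_s(w)>0$. Consider a sequence of multisets with $k\to\infty$, $w_s(\M)\leq w$, and $|\M|=(\rho+o(1))v_k$. There are a subsequence and a fixed function $f:\F_q^h\to\mathbb{Z}_{\geq0}$ such that $\M$ agrees with a cone $\M'$ over $f$ at all but $o(q^k)$ points. The function $f$ has mean $\rho$, and $\widehat f(\xi)\leq0$ for $\xi\ne0$. For large $k$, the following hold.
\begin{enumerate}
\item We have $w_s(\M')\leq w$.
\item The cone $\M'$ defines a $k$-dimensional code of minimum distance $q^{k-1}\rho$ and length at most $g_q(k,q^{k-1}\rho)+\rho/(q-1)$.
\item This code is $q^{k-h-1}$-divisible.
\end{enumerate}
\end{theorem}

\begin{proof}
Pass to a regular subsequence. For each $\M$, list the nonzero vectors $\xi$ in nonincreasing order of $|\widehat M(\xi)|$, and select those that are not in the span of their predecessors. After a change of coordinates, the selected vectors are the standard basis in its usual order. Let $\Xi_N$ be the space of vectors supported on the first $N$ coordinates. For $N\leq k$, it contains the first $N$ vectors of the list. Parseval's identity then gives $|\widehat M(\xi)|\leq w/\sqrt N$ for $\xi\notin\Xi_N$. By Lemma~\ref{lem:tail}, for every fixed $N$,
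\begin{equation}\label{eq:tail}
\sum_{\xi\notin\Xi_N}\widehat M(\xi)^2\leq\frac{Aw}{\sqrt N}+o(1).
\end{equation}

Regard $M$ as a function of the first $k$ coordinates on the compact group $\Omega=\F_q^{\mathbb{N}}$ with its uniform probability measure. The characters of $\Omega$ are indexed by the countable set $\bigcup_N\Xi_N$, so along a subsequence every Fourier coefficient converges. By \eqref{eq:tail}, this subsequence is a Cauchy sequence in $L^2(\Omega)$. Its limit $f$ takes values in $\{0,\ldots,w\}$ almost everywhere, and $\widehat f(0)=\rho$. Lemma~\ref{lem:sign} gives $\widehat f(\xi)\leq0$ for $\xi\ne0$.

The sum $\sum_{\xi\in\Xi_N}\widehat M(\xi)$ is the mean of $M$ over a subspace, so it is nonnegative. Passing to the limit and then letting $N\to\infty$, we obtain
\[
\sum_{\xi\ne0}|\widehat f(\xi)|\leq\rho.
\]
We may therefore take $f$ to be the sum of its Fourier series, which is continuous and invariant under nonzero scalars. Nonempty open sets have positive measure, so $f$ is integer-valued everywhere and hence locally constant. By compactness, $f$ depends only on the first $h$ coordinates for some $h$. Let $\pi$ be the projection onto these coordinates, and let $\M'$ be the corresponding cone. Since $M$ and $f$ are integer-valued and $\|M-f\|_2\to0$, the multisets $\M$ and $\M'$ differ at $o(q^k)$ points.

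For the first part, let $x\in V^s$ be linearly independent, and let $z$ be uniform in $(\ker\pi)^s$. For $c\ne0$, the vector $c(x+z)$ is uniform in a coset of $\ker\pi$, which has density $q^{-h}$ in $V$. Hence, with probability $1-o(1)$, uniformly in $x$, all these vectors are nonzero and satisfy $M(c(x+z))=f(\pi(cx))$. For such $z$, we have $\M'(\langle x\rangle)=\M(\langle x+z\rangle)\leq w$.

For $\xi\ne0$, the number of points of $\M'$ outside $\xi^\perp$ is
\[
\frac{q^k\rho-q^{k-1}\bigl(\rho+(q-1)\widehat f(\xi)\bigr)}{q-1}=q^{k-1}\bigl(\rho-\widehat f(\xi)\bigr).
\]
This is at least $q^{k-1}\rho>0$, with equality for $\xi\notin\Xi_h$. Moreover,
\[
|\M'|=\frac{q^k\rho-f(0)}{q-1}\leq\rho v_k+\frac{\rho}{q-1}\leq g_q(k,q^{k-1}\rho)+\frac{\rho}{q-1}.
\]
This proves the second part. If $\xi\in\Xi_h$, the weight above is $q^{k-h}$ times the sum of $f$ over the points of $\PG(h-1,q)$ outside $\xi^\perp$. Otherwise, it equals $q^{k-h-1}\sum_{y\in\F_q^h}f(y)$. This proves the third part.
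\end{proof}

\subsection{A consequence for the ordinary Griesmer bound}

For a full-length code, the difference $n-g_q^{(r)}(k,d_r)$ is nonincreasing in $r$ \cite[Theorem~3.3]{Deng2026}. This allows us to pass from fixed codimension to the lower levels, and in particular to $r=1$.

\begin{corollary}\label{cor:defect}
Fix $q$ and an integer $\kappa\geq0$. Consider a sequence of full-length $[n,k]_q$ codes with $k\to\infty$ and $n/v_k\to\rho$, where $0<\rho<\infty$. Suppose that $n\leq g_q^{(r)}(k,d_r)+\kappa$, where $r$ may vary with the code and $k-r\to\infty$. Then $\rho$ is a finite sum, with repetitions allowed, of numbers from $\{1\}\cup\{1-q^{-l}:l\geq1\}$. Moreover, Theorem~\ref{thm:stability} applies to the sequence for suitable fixed $s$ and $w$.
\end{corollary}

\begin{proof}
In this proof, $s$ is a fixed positive integer unrelated to $r$. Put $w(s)=G_s^+(\rho)+\kappa$, so that $w(s)\leq\rho v_s+s+\kappa$. For large $k$, the monotonicity just quoted gives
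\[
w_s(\M)=n-d_{k-s}\leq G_s\left(\frac{d_{k-s}}{q^sv_{k-s}}\right)+\kappa\leq G_s\left(\frac{n}{q^sv_{k-s}}\right)+\kappa\leq w(s).
\]
By Theorem~\ref{thm:density}, $\Phi_s(\rho)\leq w(s)$. Thus, $q^{s-j}G_j(\rho)\leq w(s)$ whenever $j\leq s$. Letting $s\to\infty$, we find that $(q-1)G_j(\rho)\leq q^j\rho$ for all $j$. By Lemma~\ref{lem:arithmetic}, the integers $a_j$ are nonnegative and nonincreasing, so they are eventually equal to some $a\geq0$. Hence,
\[
\rho=\lim_{j\to\infty}\frac{(q-1)G_j(\rho)}{q^j}=(q-1)\sum_{i\geq1}a_iq^{-i}=a+\sum_{l\geq1}(a_l-a_{l+1})(1-q^{-l}),
\]
which is a sum of the required form.

In particular, $q^i\rho$ is an integer for all large $i$, so $G_j^+(\rho)-\rho v_j\to\infty$. Choose $j$ with $(q-1)G_j^+(\rho)>q^j\rho$. Then $q^{s-j}G_j^+(\rho)>w(s)$ for large $s$, and \eqref{eq:characterization} gives $\rho=\rho_s(w(s))$.
\end{proof}

\section{Projective codes and equality cases}\label{sec:projective}

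For sets of points, the cone in Theorem~\ref{thm:stability} can be identified, and this leads to exact results.

\subsection{An exact existence criterion}

Let $\overline m_q(k,s,w)$ be defined as $m_q(k,s,w)$, but with sets in place of multisets. Every integer $0\leq w<v_s$ has the form $v_s-v_u+t$ with $1\leq u\leq s$ and $0\leq t<q^{u-1}$. For $q=2$, the next proposition is a case of \cite[Theorem~4.2]{LLNN}, and the last step of our proof follows the argument given there.

\begin{proposition}\label{prop:sets}
Fix $q$, $1\leq u\leq s$, and $0\leq t<q^{u-1}$. If $k=r+s$ is sufficiently large, then
\[
\overline m_q(k,s,v_s-v_u+t)=v_k-v_{r+u}+\overline m_q(r+u,u,t).
\]
\end{proposition}

\begin{proof}
Put $w=v_s-v_u+t$ and $l=s-u$. We may assume that $l\geq1$. Let $U$ be an $(r+u)$-space, and let $X\subseteq U$ be a set with at most $t$ points in each $u$-space. Every $s$-space contains a $u$-space of $U$, so at least $v_u-t$ of its points lie outside
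\begin{equation}\label{eq:filled}
(\cP\setminus U)\cup X.
\end{equation}
This proves the lower bound.

Suppose that there are larger sets $\M$ with $w_s(\M)\leq w$ for infinitely many $k$. We have $G_{l+1}^+(1-q^{-l})=v_{l+1}$ and $q^{s-l-1}v_{l+1}=v_s-v_{u-1}>w$, so $\rho_s(w)\leq1-q^{-l}$. On the other hand, $|\M|\geq(1-q^{-l})v_k$. By Theorem~\ref{thm:density}, $\rho_s(w)=1-q^{-l}$ and $|\M|/v_k$ tends to this value. Pass to the subsequence given by Theorem~\ref{thm:stability}.

Since each $\M$ is a set, $F=1-f$ takes only the values $0$ and $1$. Its Fourier coefficients are nonnegative and $\widehat F(0)=q^{-l}$, so $F(0)=\sum_\xi\widehat F(\xi)=1$. It follows that $F(y)=1$ if and only if $\psi(\xi\cdot y)=1$ for every $\xi$ in the support of $\widehat F$. This support is invariant under nonzero scalars. Therefore, $F$ is the indicator function of a subspace, which has codimension $l$. Thus, $\M$ differs at $o(q^k)$ points from $\cP\setminus U$ for some $(r+u)$-space $U$.

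Let $T\leq U$ be a $u$-space. Choose $x_1,\ldots,x_l$ independently and uniformly from $l$ cosets of $U$ that form a basis of $V/U$. For $c\ne0$ and $y\in T$, the vector $cx+y$ is uniform in a nonzero coset of $U$. With probability $1-o(1)$, uniformly in $T$, all $v_s-v_u$ points of $(\langle x\rangle\oplus T)\setminus T$ therefore belong to $\M$. Hence, for large $k$, we have $\M(T)\leq t$ for all $T$. This gives $\M(U)\leq\overline m_q(r+u,u,t)$, contrary to the choice of $\M$.
\end{proof}

An $r$-th generalized Griesmer code has maximum point multiplicity $\lceil d_r/(q^sv_r)\rceil$ \cite[Theorem~6.4]{Deng2026}. It is therefore projective when $d_r\leq q^sv_r$, and in this range we obtain a criterion with no exceptional values.

\begin{theorem}\label{thm:criterion}
Fix $q$ and $s\geq1$, and let $k=r+s$ be sufficiently large. Let $r\leq d\leq q^sv_r$, and write $d=qv_r(D-1)+e$ with $1\leq e\leq qv_r$. An $r$-th generalized Griesmer code of dimension $k$ with $d_r=d$ exists if and only if one of the following holds.
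\begin{enumerate}
\item We have $D=q^{s-1}$, or $D=q^{s-1}-q^{u-1}$ for some $1\leq u<s$.
\item We have $D=q^{s-1}-q^{u-1}+1$ for some $1\leq u\leq s$, and $\PG(r+u-1,q)$ contains $e+u$ points of which any $u+1$ are linearly independent.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:arithmetic}, the first condition lists the admissible integers in $[1,q^{s-1}]$. For these, the code exists by Corollary~\ref{cor:construction}.

If $D=q^{s-1}-q^{u-1}+1$, then $\lceil D/q^i\rceil$ equals $q^{s-1-i}-q^{u-1-i}+1$ for $0\leq i<u$ and $q^{s-1-i}$ for $u\leq i<s$. Hence,
\begin{equation}\label{eq:parameters}
g_q(s,D)=v_s-v_u+u,\qquad g_q^{(r)}(k,d)=v_k-v_{r+u}+e+u.
\end{equation}
A set in $\PG(r+u-1,q)$ has at most $u$ points in each $u$-space if and only if any $u+1$ of its points are independent. Under the second condition, the set \eqref{eq:filled} with $|X|=e+u$ thus has size $g_q^{(r)}(k,d)$ and at most $g_q(s,D)$ points in each $s$-space. It is spanning if $u<s$. If $u=s$, it is the set $X$, which has $d+s\geq k$ points. As long as $X$ is not spanning, we may replace a point in the span of the others by a point outside $\langle X\rangle$; this raises the rank and preserves the independence condition. In both cases, we obtain the required code.

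Conversely, suppose that the code exists and that $D$ is not admissible. Then the formula in Theorem~\ref{thm:length} fails at $d$, so $D-1$ is admissible. Thus, $D=q^{s-1}-q^{u-1}+1$ for some $1\leq u\leq s$. If $u=1$ or $q=u=2$, this integer is admissible. In all other cases, $u<q^{u-1}$. Since the code is projective, \eqref{eq:parameters} and Proposition~\ref{prop:sets} with $t=u$ give $e+u\leq\overline m_q(r+u,u,u)$. This is the second condition.
\end{proof}

\begin{remark}
The second condition is the classical packing problem: it asks for a linear code of length $e+u$, redundancy at most $r+u$, and minimum distance at least $u+2$. Suppose that $u<q^{u-1}$, so that $D=q^{s-1}-q^{u-1}+1$ is not admissible. Then every $e$ satisfying the condition, with $d\geq r$, gives an exception to \eqref{eq:main}. For $s=u=2$ and $q\geq3$, the values of $d$ with $n_q^{(r)}(k,d)=d+2$ determine the size of the largest cap in $\PG(k-1,q)$. We do not determine $n_q^{(r)}(k,d)$ throughout the exceptional intervals of Theorem~\ref{thm:length}.
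\end{remark}

\subsection{A divisibility consequence}

Deng \cite[Remark~4.7]{Deng2026} asked whether $r$-th generalized Griesmer codes satisfy a divisibility condition. Theorem~\ref{thm:stability} gives an approximate statement of this kind. We finish with an exact one, which does not require $k$ to be large. Let $p$ be the characteristic of $\F_q$. Ward's conjecture, proved by Deng and Zhang \cite[Theorem~1.1]{DengZhang2026} and by Zhang \cite{Zhang2026}, states that a Griesmer code whose minimum distance is divisible by $p^\alpha\geq q$ is $(p^{\alpha+1}/q)$-divisible.

\begin{proposition}\label{prop:divisibility}
Let $k=r+s\geq3$, let $d\geq r$, and put $D=\lceil d/(qv_r)\rceil$.
\begin{enumerate}
\item If $qv_r\mid d$, then every $r$-th generalized Griesmer code of dimension $k$ with $d_r=d$ is a Griesmer code of minimum distance $q^rD$. It is $p^{\alpha+1}q^{r-1}$-divisible whenever $p^\alpha\mid D$.
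\item If $qv_r\nmid d$ and $D$ is admissible, then some $r$-th generalized Griesmer code of dimension $k$ with $d_r=d$ is not $p$-divisible.
\end{enumerate}
\end{proposition}

\begin{proof}
In the first case, $n=qv_rD+g_q(s,D)=g_q(k,q^rD)$. It suffices to show that $d_1\geq q^rD$, since the Griesmer bound then forces equality and the result just quoted applies. This is clear for $r=1$. For $r\geq2$, the residual code with respect to a word of weight $d_1$ has length $n-d_1=g_q^{(r-1)}(k-1,d-d_1)$ by \cite[Theorem~5.3]{Deng2026}. Hence,
\[
G_s\left(\frac{d-d_1}{q^sv_{r-1}}\right)=n-d=g_q(s,D).
\]
It follows that $d-d_1\leq qv_{r-1}D$, that is, $d_1\geq q^rD$.

In the second case, put $n=d+g_q(s,D)\geq k$. The multiset in Proposition~\ref{prop:flag}, with $\rho=d/(q^sv_r)$, has at least $n+1$ points. Since $q^{k-1}\geq k+1$, it contains $k+1$ distinct points that span $V$. Choose a submultiset of size $n+1$ containing them, and let $P$ and $Q$ be two distinct points that occur in their linear dependence. Removing one copy of $P$, or one copy of $Q$, leaves a spanning multiset. Each of these defines an $r$-th generalized Griesmer code with $d_r=d$. A hyperplane containing $P$ but not $Q$ gives weights in the two codes that differ by one. Thus, the two codes are not both $p$-divisible.
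\end{proof}

\end{document}
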